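# Jump-Diffusions with Bounded Additive Jumps Have Lipschitz Scores and Nearly Log-Concave Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the transition density of a jump-diffusion has a globally Lipschitz score, a property that Zhao, Liu and Guibert (2026) assume in their guarantees for generated paths. We prove that it holds for every Lévy or Ornstein–Uhlenbeck model with a nondegenerate Gaussian part and bounded jumps. The bound depends on the jumps only through their maximal length $R$. In dimension $d$, with unit diffusion matrix and time step $\Delta\to0$, it equals $(1+o(1))\,dR^2/(4\Delta^2)$, and the factor $d/4$ is optimal. We also show that, on all of $\mathbb R^d$, the density lies within an explicit constant factor of its saddlepoint approximation and of a log-concave function. The Lipschitz property can fail for unbounded jumps with arbitrarily light tails, and for bounded jumps that depend smoothly on the state.

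## 1 Introduction

**Motivation.** Conditional diffusion models can generate paths of a jump-diffusion by sampling its increments one at a time. Zhao, Liu and Guibert (2026) bound the KL error of this procedure. Their Assumption 3.3 requires the score of the increment density to be globally Lipschitz. They give one example that satisfies it: a scalar Brownian motion with drift, plus Poisson jumps of a single size. It is natural to ask which models satisfy the assumption, and with what constant.

**Model.** We consider the $\mathbb R^d$-valued SDE
$$
dX_t=b(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+\int_E\gamma(X_{t-},z)\,\Pi(dt,dz). \tag{1}
$$
Here $W$ is a Brownian motion, and $\Pi$ is an independent Poisson random measure with intensity $dt\,\nu(dz)$, where $\nu(E)<\infty$. Let $P_\Delta(x,\cdot)$ be the law of $Y=X_\Delta-X_0$ given $X_0=x$, and let $p_\Delta(\cdot\mid x)$ be its density.

**Objective.** We study the Lipschitz constant of the score,
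$$
L_\Delta(x):=\sup_{y}\big\|\nabla_y^2\log p_\Delta(y\mid x)\big\|.
$$
The difficulty already appears when $Y=W_\Delta+J$, with $J$ compound Poisson. Differentiating the Gaussian convolution gives the standard identity
$$
\nabla^2\log p_\Delta(y)=\Delta^{-2}\operatorname{Cov}(J\mid Y=y)-\Delta^{-1}I. \tag{2}
$$
So the posterior covariance must be bounded at every $y$. Even when each jump is bounded, $J$ is unbounded and may be purely atomic, and a remote $y$ is explained by arbitrarily many jumps.

**Related work and positioning.** Uniform log-Hessian bounds for Gaussian convolutions are known for compactly supported laws (Bardet et al., 2018). They are also known for log-Lipschitz and Hölder perturbations of strongly log-concave laws (Brigati and Pedrotti, 2024; Stéphanovitch, 2025). These hypotheses exclude compound Poisson laws. Brigati and Pedrotti also show that no tail condition suffices for general laws. Gao and Jiao (2026) treat arbitrary laws, with bounds that hold with high probability rather than everywhere.

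The saddlepoint approximation is due to Daniels (1954), and Aït-Sahalia and Yu (2006) applied it to jump-diffusions. Knopova and Kulik (2011) prove asymptotic exactness for a class of scalar Lévy functionals. Tang and Reid (2021) and Katsevich (2025) bound its error in high dimension, for large samples and under regularity conditions on the cumulant generating function. Our bound needs no large parameter and is uniform in the point and in the Lévy measure.

Our main tool concerns random signed sums of vectors. Beck (1983) proved that such a sum of $n$ unit vectors has norm at most $\sqrt d$ with probability at least $c_dn^{-d/2}$; see also He et al. (2024). We need explicit constants and the correct determinant in both directions. Equivalently, we estimate the free energy of an Ising model with a negative semidefinite interaction of rank at most $d$. Koehler, Lee and Risteski (2022) handle such interactions with an error controlled by the trace, which diverges in our Poisson limit. Mikulincer and Sohn (2025) give fine covariance estimates in rank one.

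Two ideas in the proof come from elsewhere. Log-determinant corrections to the free energy at fixed means appear in the adaptive TAP method (Opper and Winther, 2001). Working face by face in the cube of means, along a least-squares direction attached to one coordinate, is inspired by the Gram–Schmidt walk (Bansal et al., 2018).

**Contribution of this paper.** For infinitely divisible laws with a Gaussian part and bounded jumps, we prove a two-sided saddlepoint bound, log-concavity up to a constant factor, and a log-Hessian bound (Theorem 3.5). To our knowledge, even the finiteness of $L_\Delta$ for an arbitrary bounded jump law is new. We then show that the leading constants are optimal, and that neither boundedness nor state-independence of the jumps can simply be dropped.

**Organization of this paper.** Section 2 reduces the problem to one Gaussian-weighted expectation. Section 3 states the bounds. Section 4 gives the matching examples and the counterexamples, and Section 5 concludes. The Supplementary Material contains the proofs.

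**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the order on symmetric matrices, and $\circ$ for the entrywise product. The vector $\xi\sim\mathcal N(0,I)$ is independent of all other variables.

## 2 Increment Laws and Their Saddlepoint Approximation

**Infinitely divisible class.** For $V\succ0$ and $r>0$, let $\mathcal I(V,r)$ be the set of laws on $\mathbb R^d$ with cumulant generating function
$$
\kappa(\theta)=\langle c,\theta\rangle+\tfrac12\theta^\top V\theta+\int\big(e^{\langle\theta,z\rangle}-1-\langle\theta,z\rangle\big)\,\eta(dz).
$$
Here $c\in\mathbb R^d$, and $\eta$ is any measure on $\{0<|V^{-1/2}z|\le r\}$ with $\int|z|^2\eta(dz)<\infty$. Infinite activity is allowed. Each such law has a smooth positive density $p$. Our bounds involve the quantity
$$
\mathcal E:=d\Big(\frac{r^2}{4}+\log(1+r^2)\Big).
$$

**Saddlepoint approximation.** The function $\kappa$ is finite and strongly convex, so each $y$ determines a unique $\theta$ with $\nabla\kappa(\theta)=y$. The saddlepoint approximation is
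$$
\widehat p(y):=e^{\kappa(\theta)-\langle\theta,y\rangle}\det\big(2\pi\nabla^2\kappa(\theta)\big)^{-1/2}.
$$

**Exponential tilting.** Suppose $V=I$. Let $J_\theta$ be the centered infinitely divisible vector with no Gaussian part and with Lévy measure $e^{\langle\theta,z\rangle}\eta(dz)$. Let $\Sigma_\theta$ be its covariance.

Computing $\kappa(\theta+\cdot)-\kappa(\theta)$ shows that $u\mapsto e^{\langle\theta,u\rangle-\kappa(\theta)}p(u)$ is the density of $y+\xi+J_\theta$, and that $\nabla^2\kappa(\theta)=I+\Sigma_\theta$. Evaluating this density and its log-Hessian at $y$ gives
$$
\frac{p(y)}{\widehat p(y)}=\det(I+\Sigma_\theta)^{1/2}\;\mathbb E\,e^{-|J_\theta|^2/2},
\qquad
\nabla^2\log p(y)=\operatorname{Cov}_*(J_\theta)-I. \tag{3}
$$
The star denotes the probability measure obtained by reweighting with $e^{-|J_\theta|^2/2}$.

Tilting can distort the jump intensities without limit, but it preserves the bound on the jumps. We therefore need estimates of $\mathbb E e^{-|J|^2/2}$ that use only this bound and the covariance of $J$.

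## 3 Theoretical Analysis

Section 3.1 specifies the models. Section 3.2 compares sums of bounded vectors with Gaussian vectors, and Section 3.3 derives the bounds on densities and scores.

### 3.1 Assumptions

**Assumption 3.1.** In (1), the drift is affine, $b(x)=\bar b+Bx$, and $\sigma$ is constant. The jump coefficient $\gamma(x,z)=\gamma(z)$ satisfies $|\gamma(z)|\le R$ for some $R>0$. The matrix
$$
V_\Delta:=\int_0^\Delta e^{uB}\sigma\sigma^\top e^{uB^\top}du
$$
has smallest eigenvalue $v_\Delta>0$.

This covers Lévy models ($B=0$) and Ornstein–Uhlenbeck models, including hypoelliptic ones. Put $R_\Delta:=R\sup_{0\le u\le\Delta}\|e^{uB}\|$. The next lemma covers both the increment ($\alpha=1$) and its noised versions in a variance-preserving diffusion model.

**Lemma 3.2.** *Under Assumption 3.1, let $Y\sim P_\Delta(x,\cdot)$, $\alpha\in(0,1]$ and $v:=\alpha^2v_\Delta+1-\alpha^2$. Then the law of $\alpha Y+\sqrt{1-\alpha^2}\,\xi$ belongs to*
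$$
\mathcal I\big(\alpha^2V_\Delta+(1-\alpha^2)I,\ \alpha R_\Delta/\sqrt v\big).
$$

### 3.2 Gaussian Comparison

Put $\rho:=r^2/4$. Let $A$ be a $d\times n$ matrix whose columns satisfy $0<|a_j|^2\le\rho$. For $m\in[-1,1]^n$, let $\pi_m$ be the product measure on $\{-1,1\}^n$ with mean $m$. For $s>0$, define
$$
\Sigma(m):=\sum_{j=1}^n(1-m_j^2)\,a_ja_j^\top,
\qquad
\psi_s(m):=\tfrac12\log\det\big(I+\Sigma(m)/s\big).
$$
Our central object is the free energy at fixed means,
$$
F(m):=\min\Big\{\mathrm{KL}(\mu\|\pi_m)+\tfrac12\mathbb E_\mu|A(\varepsilon-m)|^2\ :\ \mathbb E_\mu\varepsilon=m\Big\},
$$
where $\mu$ ranges over the laws of $\varepsilon\in\{-1,1\}^n$.

**Proposition 3.3.** *For every $n$ and every $m\in[-1,1]^n$,*
$$
\psi_{1+2\rho}(m)\le F(m)\le\psi_{e^{-\rho}}(m).
$$

The proof is a maximum principle. A sign with mean $m_j$ has variance $1-m_j^2$, whatever its dependence on the other signs. This constrains the Hessian of $F$ enough to rule out a worst violation of either inequality inside the cube. The constants do not depend on $n$, so the bounds survive the Poisson limit.

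**Proposition 3.4.** *Let $J$ be either $A(\varepsilon-m^0)$, where $\varepsilon\sim\pi_{m^0}$ and $m^0\in(-1,1)^n$, or a centered infinitely divisible vector with no Gaussian part and with jumps of length at most $r$. Let $\Sigma=\operatorname{Cov}(J)$ and $Z(y)=\mathbb E e^{-|J-y|^2/2}$. Then*
$$
\det\big(I+e^{r^2/4}\Sigma\big)^{-1/2}\le Z(0)\le\sup_yZ(y)\le\det\Big(I+\frac{\Sigma}{1+r^2}\Big)^{-1/2}. \tag{4}
$$
*Moreover, for every finite convex combination $\sum_i\lambda_iy_i$,*
$$
\log Z\Big(\sum_i\lambda_iy_i\Big)\ge\sum_i\lambda_i\log Z(y_i)-\frac{\mathcal E}{2}. \tag{5}
$$

For a centered Gaussian $J$, one has $Z(0)=\det(I+\Sigma)^{-1/2}$ and $Z$ is log-concave. Both statements are recovered as $r\to0$.

### 3.3 Density and Score Bounds

**Theorem 3.5.** *Let $p$ be the density of a law in $\mathcal I(V,r)$.*

1. *For every $y\in\mathbb R^d$,*
$$
e^{-dr^2/8}\le\frac{p(y)}{\widehat p(y)}\le(1+r^2)^{d/2}.
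$$
2. *There is a log-concave function $q$ with $p\le q\le e^{\mathcal E/2}p$ on $\mathbb R^d$.*
3. *For every $y$, the eigenvalues of $V^{1/2}\,\nabla^2\log p(y)\,V^{1/2}$ are at least $-1$. For $1\le k\le d$, the sum of the $k$ largest is at most*
$$
\mathcal E+\sqrt{2k\mathcal E}.
$$

Part 2 is an analogue for densities of the Shapley–Folkman–Starr theorem (Starr, 1969). There, a Minkowski sum of uniformly bounded sets is convex up to an error independent of the number of sets. Here, the failure of log-concavity is bounded independently of the number of jumps.

**Corollary 3.6.** *In the setting of Lemma 3.2, the score of $\alpha Y+\sqrt{1-\alpha^2}\,\xi$ is Lipschitz with constant at most $1/v+2d\alpha^2R_\Delta^2/v^2$. In particular,*
$$
\sup_xL_\Delta(x)\le\frac1{v_\Delta}+\frac{2dR_\Delta^2}{v_\Delta^2}. \tag{6}
$$
*If $\sigma\sigma^\top\succeq\varsigma^2I$ with $\varsigma>0$, then*
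$$
\limsup_{\Delta\to0}\ \Delta^2\sup_xL_\Delta(x)\le\frac{dR^2}{4\varsigma^4}. \tag{7}
$$

Thus our Assumption 3.1 implies Assumption 3.3 of Zhao, Liu and Guibert (2026). The unspecified constant $L_1$ in their path-level KL bound (their Theorem 3.9) is an average of $L_\Delta(x)$, so it is bounded by (6). The corollary also gives a Lipschitz bound along the whole noising process, as assumed by Chen et al. (2023).

## 4 Examples and Counterexamples

In Propositions 4.1(a) and 4.2 we take $b=0$, $\sigma=I$ and $\gamma(x,z)=z$, so that $L_\Delta$ does not depend on $x$.

### 4.1 Sharpness of the Constants

**Proposition 4.1.**

*(a) For all $d\ge1$, $R>0$ and $\delta\in(0,1)$, there are $d$ vectors $z_j$ of length $R$ such that, for $\nu=\sum_j\delta_{z_j}$,*
$$
\liminf_{\Delta\to0}\Delta^2L_\Delta\ge(1-\delta)\frac{dR^2}{4}.
$$

*(b) Consider the law of $\xi+r(N_1,\dots,N_d)$, where the $N_j$ are independent Poisson variables of mean $\lambda$. At the mean of this law,*
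$$
p/\widehat p\le(1+r^2/2)^{d/2}e^{-dr^2/8}\ \text{ if }\lambda=\tfrac12,
\qquad
p/\widehat p\ge e^{-d}(1+r^2)^{d/2}\ \text{ if }\lambda=1.
$$
*For $\lambda=1$, every log-concave $q\ge p$ satisfies $\sup q/p\ge e^{dr^2/8-d}$.*

So (7) is optimal, and a single eigenvalue of the log-Hessian can carry the whole factor $d$. The logarithms of the three constants in parts 1 and 2 of Theorem 3.5 are also optimal to leading order as $r\to\infty$. This is the high-frequency regime, since $r=R/\sqrt\Delta$ for a Lévy model with $\sigma=I$.

### 4.2 Unbounded and State-Dependent Jumps

**Proposition 4.2.**

*(a) Let $\nu$ be finite, and let $R\in(0,\infty]$ be the $\nu$-essential supremum of $|z|$. Write $L_\Delta^\lambda$ for the Lipschitz constant when the jump measure is $\lambda\nu$. Then*
$$
\sup_{0<\lambda\le1}L_\Delta^\lambda\ge\frac{R^2}{4\Delta^2}-\frac1\Delta.
$$

*(b) Let $d\ge2$, and let $\Psi:[0,\infty)\to[0,\infty)$ be any Borel function. There is a finite $\nu$ with $\int\Psi(|z|)\,\nu(dz)<\infty$ and $L_\Delta=\infty$ for every $\Delta>0$.*

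By part (a) and (6), the score is Lipschitz uniformly in the intensity if and only if the jumps are bounded. Part (b) is a compound Poisson counterpart of Theorem 1.1 of Brigati and Pedrotti (2024). It uses their device of balancing the posterior between distant atoms.

**Proposition 4.3.** *Let $\gamma:\mathbb R\to[0,2]$ be smooth and $10$-periodic, with $\gamma=2$ on $[-1,3]$ and $\gamma=0$ on $[4,8]$. Let*
$$
dX_t=dW_t+\gamma(X_{t-})\,dN_t,\qquad X_0=0,
$$
*where $N$ is a Poisson process of rate one, independent of $W$. For Lebesgue-almost every $\Delta>0$, the law of $X_\Delta$ has no positive $C^2$ density with a Lipschitz score.*

## 5 Conclusion

For additive jump-diffusions with affine drift, a bound on the jump length is enough to control the transition density everywhere. The density is comparable to its saddlepoint approximation and to a log-concave function. Its score is Lipschitz, with worst-case high-frequency constant $dR^2/(4\Delta^2)$ when $\sigma=I$.

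**Limitation.** Optimality is proved only for the leading terms as $r\to\infty$. We do not classify individual unbounded jump laws or state-dependent coefficients. In particular, our results do not cover the model simulated by Zhao, Liu and Guibert (2026), whose jumps are unbounded and depend on the state.

## References

- Y. Aït-Sahalia and J. Yu (2006). Saddlepoint approximations for continuous-time Markov processes. *J. Econometrics* 134.
- N. Bansal, D. Dadush, S. Garg and S. Lovett (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*.
- J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* 24.
- J. Beck (1983). On a geometric problem of Erdős, Sárközy, and Szemerédi concerning vector sums. *European J. Combin.* 4.
- G. Brigati and F. Pedrotti (2024). Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
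- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang (2023). Sampling is as easy as learning the score. *ICLR*.
- H. E. Daniels (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25.
- Y. Gao and Y. Jiao (2026). Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
- X. He, T. Juškevičius, B. Narayanan and S. Spiro (2024). On the reverse Littlewood–Offord problem of Erdős. arXiv:2408.11034.
- A. Katsevich (2025). Saddle point approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.
- V. Knopova and A. Kulik (2011). Exact asymptotic for distribution densities of Lévy functionals. *Electron. J. Probab.* 16.
- F. Koehler, H. Lee and A. Risteski (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907.
- D. Mikulincer and Y. Sohn (2025). Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.
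- M. Opper and O. Winther (2001). Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E* 64.
- R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.
- R. M. Starr (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37.
- A. Stéphanovitch (2025). Regularity of the score function in generative models. arXiv:2506.19559.
- Y. Tang and N. Reid (2021). Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.
- Y. Zhao, Y. Liu and Q. Guibert (2026). Learning transition kernels of jump-diffusion processes with conditional diffusion models. arXiv:2610.09045.

---

# Supplementary Material

## A Detailed Proofs

### A.1 Proof of Section 3.1

**Proof of Lemma 3.2.** Variation of constants gives
$$
X_\Delta=e^{\Delta B}x+\int_0^\Delta e^{(\Delta-u)B}\Big(\bar b\,du+\sigma\,dW_u+\int_E\gamma(z)\,\Pi(du,dz)\Big).
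$$
So $Y$ is the sum of a constant, a centered Gaussian vector of covariance $V_\Delta$, and an independent compound Poisson vector with jumps of length at most $R_\Delta$. After noising, the jumps have length at most $\alpha R_\Delta$, and the Gaussian covariance is $\alpha^2V_\Delta+(1-\alpha^2)I\succeq vI$. ∎

### A.2 Proofs of Section 3.2

#### A.2.1 Proof of Proposition 3.3

For $m\in(-1,1)^n$ and $s>0$, write $\Sigma=\Sigma(m)$ and
$$
D_j=1-m_j^2,\qquad D=\operatorname{diag}(D_j),\qquad M=D^{1/2}A^\top AD^{1/2},
$$
$$
Q=(sI+\Sigma)^{-1},\qquad \ell_j=a_j^\top Qa_j,\qquad \tau_j=D_j\ell_j,\qquad T=\operatorname{diag}(\tau_j).
$$
The matrix
$$
P:=D^{1/2}A^\top QAD^{1/2}=M(sI+M)^{-1}
$$
satisfies $0\preceq P\prec I$ and $P_{jj}=\tau_j$.

**Lemma A.1.** *The function $F$ is continuous on $[-1,1]^n$ and smooth in the interior. At each interior point, there are a positive definite matrix $\Gamma$ with unit diagonal and a symmetric matrix $H$ such that*
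$$
D^{1/2}\,\nabla^2F\,D^{1/2}=\Gamma^{-1}-I-M,
\qquad
D^{1/2}\,\nabla^2\psi_s\,D^{1/2}=-T-H, \tag{8}
$$
$$
0\preceq H\preceq\operatorname{diag}(2m_j^2\ell_j),
\qquad
H_{jj}=2m_j^2\ell_j\tau_j. \tag{9}
$$

**Proof of Lemma A.1.** Let $\phi(u)=\frac{1+u}2\log\frac{1+u}2+\frac{1-u}2\log\frac{1-u}2$, so that $\phi''(u)=1/(1-u^2)$. Expanding both terms in the definition of $F$ gives
$$
F(m)=G(m)-\sum_j\phi(m_j)-\tfrac12|Am|^2,
$$
where
$$
G(m):=\min_{\mathbb E_\mu\varepsilon=m}\ \sum_\varepsilon\mu(\varepsilon)\Big(\log\mu(\varepsilon)+\tfrac12|A\varepsilon|^2\Big).
$$
The function $G$ is finite and convex on the cube, and it is lower semicontinuous by compactness. A finite convex function on a polytope is also upper semicontinuous (Rockafellar, 1970, Theorem 10.2). Hence $F$ is continuous.

Consider the exponential family $\mu_g(\varepsilon)\propto\exp(\langle g,\varepsilon\rangle-|A\varepsilon|^2/2)$, $g\in\mathbb R^n$. Its mean map is a diffeomorphism onto the open cube. By the Gibbs variational principle, $G$ equals the Legendre transform of its log-partition function there. So $G$ is smooth in the interior and $\nabla^2G(m)=C^{-1}$, where $C$ is the covariance of the member with mean $m$.

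Since $\varepsilon_j^2=1$, we have $C_{jj}=D_j$. The first identity in (8) follows with $\Gamma=D^{-1/2}CD^{-1/2}$.

Next, $\partial_j\psi_s=-m_j\ell_j$ and
$$
\partial_i\partial_j\psi_s=-\mathbf 1_{\{i=j\}}\ell_j-2m_im_j(a_i^\top Qa_j)^2.
$$
This gives the second identity with $H=2U(P\circ P)U$, where $U=\operatorname{diag}(m_j/\sqrt{D_j})$. The Schur product theorem gives $P\circ P\succeq0$ and $P\circ(I-P)\succeq0$. Thus $0\preceq P\circ P\preceq T$, and (9) follows. ∎

**Proof of Proposition 3.3.** We use induction on $n$. For $n=0$, all three functions vanish. On a face $m_j=\pm1$, every admissible $\mu$ has $\varepsilon_j=m_j$ almost surely. Both $F$ and $\psi_s$ then reduce to the corresponding functions for the other $n-1$ columns. We may therefore assume that both inequalities hold on the boundary of the cube.

*Upper bound.* Take $s=e^{-\rho}$, and suppose that $F-\psi_s$ has a positive maximum. It is attained at an interior point $m$, where (8) and $H\succeq0$ give
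$$
\Gamma^{-1}\preceq I-T+M.
$$
Let $K=I-P=(I+M/s)^{-1}$. Choose $i$ with $K_{ii}$ maximal, and put $w=Ke_i$. Then
$$
w_i=K_{ii},\qquad I-T\preceq K_{ii}I,\qquad w^\top Mw=s\big(K_{ii}-|w|^2\big).
$$
The last identity follows from $KMK=s(K-K^2)$. Since $\Gamma_{ii}=1$, the Cauchy–Schwarz inequality gives $w_i^2\le w^\top\Gamma^{-1}w$. Therefore
$$
K_{ii}^2\le K_{ii}|w|^2+s\big(K_{ii}-|w|^2\big),
\quad\text{that is,}\quad
(K_{ii}-s)\big(K_{ii}-|w|^2\big)\le0.
$$
We have $M_{ii}=D_i|a_i|^2>0$, so $Mw=KMe_i\ne0$. Hence $w^\top Mw>0$, and the second factor is positive. It follows that $K_{jj}\le K_{ii}\le s$ for all $j$.

Hadamard's inequality now gives $\det K\le s^n$. Consequently
$$
\psi_s(m)=-\tfrac12\log\det K\ge\frac{n\rho}2\ge\tfrac12\operatorname{tr}\Sigma\ge F(m),
$$
where the last step takes $\mu=\pi_m$ in the definition of $F$. This contradicts the positivity of the maximum.

*Lower bound.* Take $s=1+2\rho$, so that $0<\ell_j\le\rho/s<1/2$. Suppose that $F-\psi_s$ has a negative minimum. It is attained at an interior point, where
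$$
\Gamma^{-1}\succeq\Lambda+M-H,\qquad\Lambda:=I-T\succ0. \tag{10}
$$
Put
$$
\widetilde M=\Lambda^{-1/2}M\Lambda^{-1/2},\qquad
\widetilde H=\Lambda^{-1/2}H\Lambda^{-1/2},\qquad
\beta_j=\frac{2m_j^2\ell_j}{1-\tau_j}.
$$
Since $m_j^2=1-D_j<1-\tau_j$, we have $\beta_j<2\ell_j<1$. By (9),
$$
0\preceq\widetilde H\preceq\operatorname{diag}(\beta_j)\prec I,
\qquad
\widetilde H_{jj}=\beta_j\tau_j.
$$
In particular, the right-hand side of (10) is positive definite. Invert (10), take the trace against $\Lambda$, and use $\Gamma_{jj}=1$. This gives
$$
n-\sum_j\tau_j\le\operatorname{tr}\big(I+\widetilde M-\widetilde H\big)^{-1}. \tag{11}
$$

Let $S=(I+\widetilde M)^{-1}\preceq I$. By the Woodbury identity,
$$
\big(S^{-1}-\widetilde H\big)^{-1}
=S+S\widetilde H^{1/2}\big(I-\widetilde H^{1/2}S\widetilde H^{1/2}\big)^{-1}\widetilde H^{1/2}S
\preceq S+S\widetilde H(I-\widetilde H)^{-1}S.
$$
Using $S^2\preceq I$ and $(I-\widetilde H)^{-1}\preceq\operatorname{diag}(1/(1-\beta_j))$, we obtain
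$$
\operatorname{tr}\big(I+\widetilde M-\widetilde H\big)^{-1}\le\operatorname{tr}S+\sum_j\frac{\beta_j\tau_j}{1-\beta_j}. \tag{12}
$$
The matrix $\widetilde M$ has the same nonzero eigenvalues as $AD\Lambda^{-1}A^\top$, and $AD\Lambda^{-1}A^\top\succeq\Sigma$. Hence
$$
\operatorname{tr}S\le n-\operatorname{tr}\big[\Sigma(I+\Sigma)^{-1}\big]=n-\sum_jD_j\,a_j^\top(I+\Sigma)^{-1}a_j. \tag{13}
$$
Combining (11)–(13) yields
$$
\sum_jD_j\,a_j^\top(I+\Sigma)^{-1}a_j\le\sum_j\frac{D_j\ell_j}{1-\beta_j}. \tag{14}
$$

On the other hand, $I+\Sigma=Q^{-1}-2\rho I\preceq Q^{-1}-2a_ja_j^\top$ for each $j$. The Sherman–Morrison formula then gives
$$
a_j^\top(I+\Sigma)^{-1}a_j\ge\frac{\ell_j}{1-2\ell_j}>\frac{\ell_j}{1-\beta_j}.
$$
This contradicts (14). ∎

#### A.2.2 Proof of Proposition 3.4

*Finite sums.* Let $J=A(\varepsilon-m^0)$. Write $h(m)=\mathrm{KL}(\pi_m\|\pi_{m^0})=\sum_jh_j$, where $h_j$ is the divergence in coordinate $j$. If $\mu$ has mean $m$, then $\mathrm{KL}(\mu\|\pi_{m^0})=\mathrm{KL}(\mu\|\pi_m)+h(m)$. The Gibbs variational principle therefore reads
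$$
-\log Z(y)=\min_{m\in[-1,1]^n}\Big\{h(m)+\tfrac12|A(m-m^0)-y|^2+F(m)\Big\}. \tag{15}
$$
Taking $y=0$ and $m=m^0$, and applying Proposition 3.3, proves the lower bound in (4).

For the upper bound, write $m_j=\cos\omega_j$ and $m_j^0=\cos\omega_j^0$, with angles in $[0,\pi]$. The Hellinger affinity in coordinate $j$ is $\cos((\omega_j-\omega_j^0)/2)$. By Jensen's inequality and $-\log\cos u\ge u^2/2$,
$$
h_j\ge-2\log\cos\frac{\omega_j-\omega_j^0}{2}\ge\frac{(\omega_j-\omega_j^0)^2}{4}.
$$
Thus $\sin\omega_j^0\le\sin\omega_j+2\sqrt{h_j}$. The Cauchy–Schwarz inequality gives
$$
\frac{1-(m_j^0)^2}{1+4\rho}\le\frac{1-m_j^2}{1+2\rho}+\frac{4h_j}{2\rho}.
$$
Multiply by $a_ja_j^\top$ and sum over $j$. For $S_1,S_2\succeq0$ we have $\log\det(I+S_1+S_2)\le\log\det(I+S_1)+\operatorname{tr}S_2$. Together with $|a_j|^2\le\rho$, this gives
$$
\psi_{1+4\rho}(m^0)\le\psi_{1+2\rho}(m)+h(m)\le F(m)+h(m).
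$$
Since $4\rho=r^2$, inserting this in (15) proves the upper bound in (4).

For (5), let $\Phi(y)$ be the minimum in (15) with $F$ replaced by $\psi_{1+2\rho}$. By (8), (9) and $\ell_j<1/2$,
$$
D^{1/2}\,\nabla^2(h+\psi_{1+2\rho})\,D^{1/2}=I-T-H\succeq\operatorname{diag}\big(1-(1+m_j^2)\ell_j\big)\succ0.
$$
The function minimized in $\Phi$ is therefore jointly convex in $(m,y)$, so $\Phi$ is convex. Comparing eigenvalues gives
$$
\psi_{e^{-\rho}}-\psi_{1+2\rho}\le\tfrac d2\big(\rho+\log(1+2\rho)\big)\le\mathcal E/2.
$$
Proposition 3.3 then yields $\Phi\le-\log Z\le\Phi+\mathcal E/2$, which implies (5).

*Infinitely divisible vectors.* The function $e^{-|\cdot-y|^2/2}$ is bounded, continuous and positive. So (4) and (5) are preserved when $J$ converges in law and its covariance converges to that of the limit.

Let $\eta$ be the Lévy measure of $J$. Approximate the finite measure $|z|^2\eta(dz)$ weakly, on the space $\{0<|z|\le r\}$, by finitely supported measures. The functions
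$$
\frac{e^{i\langle u,z\rangle}-1-i\langle u,z\rangle}{|z|^2}
\qquad\text{and}\qquad
\frac{zz^\top}{|z|^2}
$$
are bounded and continuous on that space. The corresponding laws and covariances therefore converge.

It remains to treat a finite sum $\sum_iz_i(N_i-\mathbb EN_i)$ with independent Poisson variables $N_i$. Approximate each $N_i$ by a binomial variable with the same mean. Again the laws and covariances converge. Each centered Bernoulli summand has the form $\frac{z_i}2(\varepsilon-\mathbb E\varepsilon)$ with $|z_i/2|^2\le\rho$, so the first case applies. ∎

### A.3 Proofs of Section 3.3

**Proof of Theorem 3.5.** A linear change of variables reduces the theorem to $V=I$.

Part 1 follows from (3) and (4), because $\det(I+t\Sigma)\le t^d\det(I+\Sigma)$ for $t\ge1$ and $\Sigma\succeq0$.

For part 2, note that $p$ is a constant multiple of a translate of a function $Z$ from Proposition 3.4. Define $\log q(y)$ as the supremum of $\sum_i\lambda_i\log p(y_i)$ over finite convex combinations with $\sum_i\lambda_iy_i=y$. This function is concave and at least $\log p$. By (5), it is at most $\log p+\mathcal E/2$.

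For part 3, the lower bound is immediate from (3). Fix $y$, and write $J=J_\theta$ and $\Sigma=\Sigma_\theta$. Let $\mathsf P$ be an orthogonal projection of rank $k$, let $\delta\in(0,1)$, and put $S=(I-\delta\mathsf P)^{1/2}$. The vector $SJ$ has jumps of length at most $r$ and covariance $S\Sigma S$. Since $I\succeq S^2$,
$$
\det\Big(I+\frac{S\Sigma S}{1+r^2}\Big)
\ge(1-\delta)^k\det\Big(I+\frac{\Sigma}{1+r^2}\Big)
\ge(1-\delta)^ke^{-\mathcal E}\det\big(I+e^{r^2/4}\Sigma\big).
$$
Apply the upper bound in (4) to $SJ$ and the lower bound to $J$. This gives
$$
\mathbb E_*e^{\delta|\mathsf PJ|^2/2}=\frac{\mathbb Ee^{-|SJ|^2/2}}{\mathbb Ee^{-|J|^2/2}}\le(1-\delta)^{-k/2}e^{\mathcal E/2}.
$$
By Jensen's inequality,
$$
\delta\,\mathbb E_*|\mathsf PJ|^2\le\mathcal E+k\log\frac1{1-\delta}.
$$
Put $u=\sqrt{2\mathcal E/k}$, and choose $\delta$ so that $1/(1-\delta)=1+u+u^2/2$. This number is at most $e^u$, so the right-hand side above is at most $k(u+u^2/2)$. Dividing by $\delta$ gives
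$$
\mathbb E_*|\mathsf PJ|^2\le k\big(1+u+u^2/2\big)=k+\sqrt{2k\mathcal E}+\mathcal E.
$$
By (3), $\operatorname{tr}(\mathsf P\,\nabla^2\log p(y))\le\mathcal E+\sqrt{2k\mathcal E}$. Taking the maximum over $\mathsf P$ finishes the proof. ∎

**Proof of Corollary 3.6.** Apply Lemma 3.2 and part 3 of Theorem 3.5, with $k=1$ and $r=\alpha R_\Delta/\sqrt v$. The Lipschitz constant is at most
$$
v^{-1}\max\big\{1,\ \mathcal E+\sqrt{2\mathcal E}\big\}. \tag{16}
$$
Since $\sqrt{2\mathcal E}\le1+\mathcal E/2$ and $\mathcal E\le5dr^2/4$, this is at most $(1+2dr^2)/v$.

For (7), take $\alpha=1$. As $\Delta\to0$, we have $R_\Delta\to R$ and $v_\Delta/\Delta\to\lambda_{\min}(\sigma\sigma^\top)\ge\varsigma^2$. Hence $r\to\infty$, and (16) is asymptotic to $dR^2/(4v_\Delta^2)$. ∎

### A.4 Proofs of Section 4

We repeatedly combine (2) with an elementary fact. If a real random variable gives masses $p_1$ and $p_2$ to two sets at distance $t$, then its variance is at least $p_1p_2t^2$.

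**Proof of Proposition 4.1.** (a) Put $\epsilon=\delta/d$. Choose $z_1,\dots,z_d$ with the positive definite Gram matrix $R^2((1+\epsilon)I-\epsilon\mathbf 1\mathbf 1^\top)$. Each has length $R$, and their sum $\bar z$ satisfies
$$
|\bar z|^2=dR^2(1+\epsilon-d\epsilon)\ge(1-\delta)dR^2.
$$
For a vector of jump counts $n\in\mathbb N_0^d$, put $u=2n-\mathbf 1$. Then
$$
\Big|\sum_jn_jz_j-\frac{\bar z}2\Big|^2=\frac{R^2}4\Big[(1+\epsilon-d\epsilon)|u|^2+\epsilon\big(d|u|^2-\langle\mathbf 1,u\rangle^2\big)\Big].
$$
The entries of $u$ are odd integers. So this quantity equals $|\bar z|^2/4$ for $n\in\{\mathbf 0,\mathbf 1\}$, and exceeds that value by at least a fixed $c>0$ for all other $n$.

Condition on $Y=y_\Delta$, where
$$
y_\Delta=\Big(\frac12+\frac{d\Delta\log(1/\Delta)}{|\bar z|^2}\Big)\bar z.
$$
The prior odds of $n=\mathbf 1$ against $n=\mathbf 0$ are $\Delta^d$, and the likelihood ratio is $\Delta^{-d}$. These two configurations thus have equal posterior mass. Since $y_\Delta\to\bar z/2$, all other configurations together have relative weight at most $e^{d\Delta-c/(4\Delta)}$ for small $\Delta$. The posterior variance in the direction of $\bar z$ is therefore at least $(1-o(1))|\bar z|^2/4$. Now apply (2).

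(b) At the mean we have $\theta=0$, and (3) gives
$$
p/\widehat p=\Big[(1+\lambda r^2)^{1/2}\,\mathbb Ee^{-r^2(N_1-\lambda)^2/2}\Big]^d.
$$
For $\lambda=1/2$, use $|N_1-\lambda|\ge1/2$. For $\lambda=1$, use $\mathbb P(N_1=1)=e^{-1}$.

When $\lambda=1$, both $p(\mathbf 0)$ and $p(r\mathbf 1)$ are at least $(2\pi)^{-d/2}e^{-d}$. By log-concavity, so is $q(r\mathbf 1/2)$. But $p(r\mathbf 1/2)\le(2\pi)^{-d/2}e^{-dr^2/8}$. ∎

**Proof of Proposition 4.2.** (a) Fix $0<t<t'<R$ and a unit vector $w$ with $\nu(\langle w,z\rangle>t')>0$. Let $u>0$. Given $Y=uw$, the odds of at least one jump against no jump are
$$
\sum_{n\ge1}\frac{(\lambda\Delta)^n}{n!}\int\exp\Big(\frac{u\langle w,z\rangle-|z|^2/2}{\Delta}\Big)\,\nu^{*n}(dz).
$$
This increases continuously from $0$ to $\infty$ with $\lambda$. Choose $\lambda_u$ so that it equals one. The term $n=1$ shows that $\lambda_u\le Ce^{-ut'/\Delta}$, with $C$ independent of $u$. In particular, $\lambda_u\to0$ as $u\to\infty$.

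The contribution of $\{\langle w,z\rangle\le t\}$ to the sum is at most
$$
e^{ut/\Delta}\big(e^{\lambda_u\Delta\nu(\mathbb R^d)}-1\big)\longrightarrow0.
$$
Under the posterior, $\langle w,J\rangle$ therefore vanishes with probability at least $1/2$ and exceeds $t$ with probability $1/2-o(1)$. Its variance is at least $t^2/4-o(1)$. Apply (2) and let $t\uparrow R$.

(b) It suffices to treat $d=2$, since further coordinates can be taken purely Brownian. We construct $\nu=\sum_{k\ge1}c_k\delta_{z_k}$ recursively, starting from $x_1=1$. Given $x_k$, set
$$
z_k=x_k(1,k),\qquad c_k=\frac{2^{-k}}{1+\Psi(|z_k|)},
$$
$$
y_k(\Delta)=\frac1{x_k}\Big[\frac{|z_k|^2}2+\Delta\log\frac1{\Delta c_k}\Big](1-k,\,1),\qquad0<\Delta\le k.
$$
The bracket is positive and bounded on this range of $\Delta$. Put
$$
x_{k+1}=x_k+1+2\sup_{0<\Delta\le k}|y_k(\Delta)|.
$$
Then $\nu$ has mass at most one and integrates $\Psi(|z|)$.

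Fix $\Delta$, take $k\ge\Delta$, and condition on $Y=y:=y_k(\Delta)$. Let
$$
w_j=\Delta c_j\exp\Big(\frac{\langle y,z_j\rangle-|z_j|^2/2}{\Delta}\Big).
$$
Then $w_k=1$. For $j<k$ we have $\langle y,z_j\rangle\le0$, and for $j>k$ we have $|z_j|\ge2|y|$. Hence $w_j\le\Delta c_j$ for all $j\ne k$.

The vectors $z_j$ have positive inner products, so $|\sum_jn_jz_j|^2\ge\sum_jn_j|z_j|^2$. Relative to the configuration with no jump, the jump counts $(n_j)$ thus have posterior weight at most $\prod_jw_j^{n_j}/n_j!$. Equality holds for a single jump. The total weight is at most $e^{1+\Delta}$.

Each of the events $J=0$ and $J=z_k$ therefore has posterior probability at least $e^{-1-\Delta}$. The variance in the direction of $z_k$ is at least $e^{-2-2\Delta}|z_k|^2$, which tends to infinity with $k$. By (2), $L_\Delta=\infty$. ∎

**Proof of Proposition 4.3.** Let $T_n=\inf\{t:X_t\ge10n\}$ and $g(y)=\log\mathbb P(X_\Delta\ge y)$. Since $X\ge W$, each $T_n$ is finite almost surely, and $g$ is finite.

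*Step 1: the tail is at most Gaussian.* A nonzero jump that starts below $10j+7$ starts below $10j+4$, and so ends below $10j+6$. The process therefore hits each level $10j+7$ exactly. It then moves as a Brownian motion until it leaves $(10j+6,10j+8)$.

By the strong Markov property, $T_n$ is at least a sum of $n$ independent copies of the Brownian exit time $\zeta$ from $(-1,1)$. We have $\mathbb Ee^{-u^2\zeta/2}=1/\cosh u\le2e^{-u}$. Markov's inequality with $u=n/\Delta$ gives
$$
g(10n)\le\log\mathbb P(T_n\le\Delta)\le n\log2-\frac{n^2}{2\Delta}. \tag{17}
$$

*Step 2: the tail decreases slowly across $[10n,10n+1]$.* Put $f_n(t)=-\log\mathbb P(T_n\le t)$ and $\delta_n=n^{-4}$. The function $f_n$ is nonnegative and nonincreasing. Since $X\ge W$, we have $f_n(t_0)=O(n^2)$ for each fixed $t_0>0$. For large $n$, it follows that
$$
\int_{2t_0}^\infty\big(f_n(t-\delta_n)-f_n(t)\big)\,dt\le\delta_nf_n(t_0)=O(n^{-2}).
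$$
These bounds are summable. So for almost every $\Delta$,
$$
\mathbb P(T_n\le\Delta-\delta_n)\ge\tfrac12\,\mathbb P(T_n\le\Delta)\quad\text{for all large }n.
$$
Fix such a $\Delta$.

We have $X_{T_n}\in[10n,10n+2]$. Consider the event that $N$ jumps during $(T_n,T_n+\delta_n]$ and that $|W_{T_n+u}-W_{T_n}|\le1$ for all $u\le\Delta$. It is independent of the past at $T_n$, and its probability is at least $c\,\delta_n$ for some $c=c(\Delta)>0$.

On this event, the first jump after $T_n$ starts in $[10n-1,10n+3]$ and has size $2$. If also $T_n\le\Delta-\delta_n$, then $X_\Delta\ge10n+1$. Hence, for large $n$,
$$
g(10n+1)-g(10n)\ge-C\log n. \tag{18}
$$

*Step 3: contradiction.* Suppose that $X_\Delta$ has a positive density $p$ whose score is $L$-Lipschitz. Then $y\mapsto e^{Ly^2/2}p(y+u)$ is log-convex for each $u\ge0$. By Hölder's inequality, so is its integral over $u\ge0$. Thus $g(y)+Ly^2/2$ is convex, and
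$$
g(y+2)-g(y+1)\ge g(y+1)-g(y)-L.
$$
Together with (18), this gives $g(10n+10)-g(10n)\ge-10C\log n-45L$ for large $n$. Summing over $n$ yields $g(10n)\ge-C'n\log n$, which contradicts (17). ∎
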